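\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\U{{\mathbb U}}
\def\V{{\mathbb V}}
\def\I{{\mathbb I}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\Z{{\mathbb Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\id}{id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{TWO-SIDED DUAL LUKACS REGRESSIONS FOR NON-COMMUTATIVE VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\U$ and $\V$ be bounded and free, with $0\le\U\le\I$ non-scalar and $\V$ positive and invertible, and let $\X=\V^{1/2}\U\V^{1/2}$, $\Y=\V-\X$. We ask whether one constant regression in each direction characterizes the free binomial and free Poisson laws. For linear-fractional $f$ and $g$ with poles outside the respective spectra, we prove that constancy of $\varphi(f(\Y)|\X)$ and $\varphi(g(\X)|\Y)$ does so, unless $f$ and $g$ have the same pole and $\U$ has the same law as $\I-\U$. In particular the regressions of orders $1$ and $-1$ give a characterization when $\X$ is invertible. We show that the classical analogue of this statement is false. For two equal real orders we construct an infinite-dimensional family of other solutions, in which $\U$ can be semicircular.
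\end{abstract}
\maketitle

\section{Introduction}

By a theorem of Lukacs \cite{Lu}, independent, positive, non-degenerate random variables $X$ and $Y$ have gamma laws with a common scale exactly when
$$
U=\frac{X}{X+Y}\qquad\mbox{and}\qquad V=X+Y
$$
are independent. In the dual scheme one starts with independent $U\in(0,1)$ and $V>0$, and asks how much of the independence of $X=UV$ and $Y=V(1-U)$ is needed to identify the laws. Bobecka and Weso\l{}owski \cite{BW} showed that two conditions
\begin{equation}\label{onesided}
\E(Y^i|X)=c,\qquad \E(Y^j|X)=d
\end{equation}
suffice when $(i,j)$ is $(1,2)$, $(-1,1)$ or $(-2,-1)$.

In free probability one takes free $\U$ and $\V$ and puts
\begin{equation}\label{XY}
\X=\V^{1/2}\,\U\,\V^{1/2},\qquad \Y=\V^{1/2}(\I-\U)\V^{1/2}.
\end{equation}
The beta and gamma laws are replaced by the free binomial and free Poisson laws. The free version of \eqref{onesided} was settled by Szpojankowski and Weso\l{}owski \cite{SW} for the pair $(1,2)$, and by Szpojankowski \cite{Sz} for the two pairs with negative orders. Proofs by subordination, which partly extend to unbounded variables, are given in \cite{EFS,SW2}. For the free Lukacs theorem itself see \cite{BB,Sz2}, and for the multivariate Lukacs property see \cite{ADNS,EHH}.

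In all these results on the dual scheme both regressions are taken with respect to $\X$, although $\X$ and $\Y$ play symmetric roles in \eqref{XY}. We ask what happens when one regression is taken in each direction:
\begin{equation}\label{twosided}
\varphi(\Y^i|\X)=c\,\I,\qquad \varphi(\X^j|\Y)=d\,\I .
\end{equation}
We have not found this question in the literature. The earlier proofs solve two algebraic equations for the values of two transforms at a single point. Conditions \eqref{twosided} relate values at different points, so they lead to a functional equation.

We work with bounded variables and assume that $0\le\U\le\I$ is not a scalar, that $\V$ is positive and invertible, and that the inverses occurring in \eqref{twosided} exist. The results are as follows.
\begin{itemize}
\item For $(i,j)=(1,-1)$, conditions \eqref{twosided} force $\U$ to be free binomial and $\V$ to be free Poisson.
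\item For $i=j=1$ and for $i=j=-1$ the same holds if $c\ne d$.
\item For every real $i=j\ne0$ there is an infinite-dimensional family of other solutions with $c=d$.
\end{itemize}
The first two statements are cases of one theorem on arbitrary linear-fractional regression functions with poles outside the spectra. That theorem also gives a converse to the multivariate Lukacs property, for three or more summands, which uses only regressions of order one.

The usual example of a difference between classical and free characterizations is Cram\'er's theorem, which is true classically and false for free variables \cite{BV}. The pair $(1,-1)$ gives an example in the opposite direction: we exhibit independent $U$ and $V$, with $U$ not beta distributed, such that $\E(Y|X)=\E(X^{-1}|Y)=1$. We do not decide \eqref{twosided} for the remaining pairs of distinct orders, such as $(1,2)$.

Section 2 fixes the notation. In Section 3 we prove an identity for the two resolvents of $\X$ and $\Y$, and use it to turn a regression condition into an equation. The characterizations and the counterexamples are in Section 4.

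\section{Preliminaries}

We refer to \cite{NS} for the basic notions of free probability. Throughout, $\mathcal A$ is a von Neumann algebra with unit $\I$ and a faithful normal tracial state $\varphi$. For self-adjoint $\X\in\mathcal A$, we write $\varphi(\cdot|\X)$ for the trace preserving conditional expectation onto the von Neumann algebra generated by $\X$ and $\I$. Thus $\varphi(\Z|\X)=c\,\I$ if and only if $\varphi(\Z\X^n)=c\,\varphi(\X^n)$ for all $n\ge0$.

Let $\Z\in\mathcal A$ be self-adjoint, with spectrum $\spec(\Z)$ and free cumulants $\mathcal R_n(\Z)$. Its Cauchy transform and $r$-transform are
$$
G_\Z(z)=\varphi\left((z-\Z)^{-1}\right),\qquad r_\Z(g)=\sum_{n\ge0}\mathcal R_{n+1}(\Z)g^n,
$$
and $G_\Z(1/g+r_\Z(g))=g$ for small $g\neq0$. If $\varphi(\Z)\ne0$, the $S$-transform is defined near $0$ by requiring that $x\mapsto xS_\Z(x)$ be the inverse of $g\mapsto g\,r_\Z(g)$. It determines the law of $\Z$. We mostly use its reciprocal $T_\Z=1/S_\Z$. For small $g$ and large $z$,
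\begin{equation}\label{T}
T_\Z\big(g\,r_\Z(g)\big)=r_\Z(g),\qquad T_\Z\big(zG_\Z(z)-1\big)=\frac{zG_\Z(z)-1}{G_\Z(z)} .
\end{equation}
In particular $T_\Z(0)=\varphi(\Z)$, and $T_\Z(0)T_\Z'(0)$ is the variance of $\Z$.

We call $(\U,\V)$ an \emph{admissible pair} if $\U,\V\in\mathcal A$ are free, $0\le\U\le\I$, $\U$ is not a multiple of $\I$, and $\V$ is positive and invertible. The variables $\X$ and $\Y$ are then always given by \eqref{XY}. We have $0<\varphi(\U)<1$, and by multiplicativity of the $S$-transform
\begin{equation}\label{mult}
T_\X=T_\U T_\V,\qquad T_\Y=T_{\I-\U}T_\V .
\end{equation}

The free Poisson law $\nu(\lambda,\alpha)$, where $\lambda,\alpha>0$, and the free binomial law $\beta(\sigma,\theta)$, where $\sigma,\theta>0$ and $\sigma+\theta>1$, are determined by
\begin{equation}\label{laws}
T_{\nu(\lambda,\alpha)}(x)=\alpha(\lambda+x),\qquad T_{\beta(\sigma,\theta)}(x)=\frac{\sigma+x}{\sigma+\theta+x};
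\end{equation}
see \cite[Section 2.3]{SW2}. A variable with law $\nu(\lambda,\alpha)$ is invertible if and only if $\lambda>1$, and its inverse then has mean $1/(\alpha(\lambda-1))$.

An admissible pair with laws $\beta(\sigma,\theta)$ and $\nu(\sigma+\theta,\alpha)$ will be called a \emph{Lukacs pair}. For such a pair $\X$ and $\Y$ have laws $\nu(\sigma,\alpha)$ and $\nu(\theta,\alpha)$, and they are free \cite{SW}. Hence all regressions of a function of one of them on the other are constant.

Finally, $h[k,l]=(h(k)-h(l))/(k-l)$ denotes the divided difference of an analytic function $h$, with $h[k,k]=h'(k)$.

\section{Auxiliary results}

Let $(\U,\V)$ be an admissible pair. For $z\notin\spec(\X)$ and $w\notin\spec(\Y)$ put
\begin{align*}
s(z)&=\varphi\left(\X(z-\X)^{-1}\right),& t(z)&=-\varphi\left(\Y(z-\X)^{-1}\right),\\
\tilde s(w)&=-\varphi\left(\X(w-\Y)^{-1}\right),& \tilde t(w)&=\varphi\left(\Y(w-\Y)^{-1}\right).
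\end{align*}
These functions have simple zeros at $\infty$. Note that $s=zG_\X-1$ and $\tilde t=wG_\Y-1$. The first lemma says that near $\infty$ the maps $(s,t)$ and $(\tilde s,\tilde t)$ parametrize the same curve.

\begin{lemma}\label{curve}
The functions
$$
\Lambda(x)=x-xS_\U(x),\qquad \tilde\Lambda(x)=x-xS_{\I-\U}(x)
$$
are inverse to each other near $0$. For large $z$ and $w$ we have $t(z)=\Lambda(s(z))$ and $\tilde t(w)=\Lambda(\tilde s(w))$. Let $\Gamma$ be the graph of $\Lambda$ over a small neighbourhood of $0$, and let $\Theta(x)=xT_\V(x)$. Then
\begin{equation}\label{Theta}
\Theta(s)=(s-t)T_\X(s),\qquad \Theta(t)=(t-s)T_\Y(t),\qquad (s,t)\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=g\,r_\U(g)$ with $g$ small, and let $t=\Lambda(s)=s-g$. Since $r_{\I-\U}(-g)=1-r_\U(g)$, we have $t=-g\,r_{\I-\U}(-g)$. Therefore
$$
sS_\U(s)=s-t,\qquad tS_{\I-\U}(t)=t-s .
$$
This gives $\tilde\Lambda(t)=s$ and, by \eqref{mult}, also \eqref{Theta}.

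The next computation is that of \cite{SW} with $\U$ and $\V$ exchanged. Sorting non-crossing partitions by the block of the first letter, we get
$$
\varphi((\U\V)^n)=\sum_{k=1}^n\mathcal R_k(\U)\sum_{j_1+\dots+j_k=n-k}\ \prod_{i=1}^k\varphi\left(\V(\U\V)^{j_i}\right).
$$
Multiplying by $z^{-n}$ and summing over $n\ge1$ gives $s(z)=g\,r_\U(g)$ with
$$
g=\sum_{j\ge0}z^{-j-1}\varphi\left(\V(\U\V)^j\right)=\varphi\left(\V(z-\X)^{-1}\right)=s(z)-t(z).
$$
Hence $t(z)=\Lambda(s(z))$. Replacing $\U$ by $\I-\U$ gives $\tilde s(w)=\tilde\Lambda(\tilde t(w))$.
\end{proof}

All regressions of $\X$ and $\Y$ on each other are encoded in the covariance
$$
K(z,w)=\varphi\left((z-\X)^{-1}(w-\Y)^{-1}\right)-G_\X(z)G_\Y(w).
$$
We compute it with the derivation that Voiculescu introduced in the study of liberation \cite{Vo}.

\begin{proposition}\label{identity}
For $z\in\C\setminus\spec(\X)$ and $w\in\C\setminus\spec(\Y)$,
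\begin{equation}\label{key}
(s-\tilde s)\left(wK+\tilde t\,G_\X\right)+(t-\tilde t)\left(zK+s\,G_\Y\right)=0,
\end{equation}
where $s,t,G_\X$ are evaluated at $z$, and $\tilde s,\tilde t,G_\Y$ at $w$.
\end{proposition}

\begin{proof}
Treat $\U$ and $\V$ for a moment as non-commuting indeterminates. Let $\partial$ be the derivation from the algebra of polynomials to its tensor square, with the bimodule structure $p(p'\otimes p'')q=pp'\otimes p''q$, given by
$$
\partial\U=\U\otimes\I-\I\otimes\U,\qquad \partial\V=0 .
$$
Then $\partial p=p\otimes\I-\I\otimes p$ for every polynomial $p$ in $\U$ alone. Let $p_1\cdots p_m$ be an alternating product of centred polynomials in $\U$ and in $\V$. Its image under $\partial$ is a sum of terms $\pm\, p_1\cdots p_j\otimes p_{j+1}\cdots p_m$, and by freeness $\varphi\otimes\varphi$ vanishes on each of them. Such products and $\I$ span all polynomials, so $(\varphi\otimes\varphi)\circ\partial=0$.

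For large $z$ and $w$ we may apply this, term by term, to the power series of $PQ\V$, where $P=(z-\V\U)^{-1}$ and $Q=(w-\V(\I-\U))^{-1}$. We have
\begin{align*}
\partial(PQ\V)={}&P\V\U\otimes PQ\V-P\V\otimes\U PQ\V\\
&+PQ\V(\I-\U)\otimes Q\V-PQ\V\otimes(\I-\U)Q\V .
\end{align*}
Conjugation by $\V^{1/2}$ takes $\X$ and $\Y$ to $\V\U$ and $\V(\I-\U)$. Hence
$$
h_1:=\varphi(PQ\V\U)=zK+sG_\Y,\qquad h_2:=\varphi(PQ\V(\I-\U))=wK+\tilde t\,G_\X ,
$$
and applying $\varphi\otimes\varphi$ gives
$$
0=s(h_1+h_2)-(s-t)h_1+(\tilde t-\tilde s)h_2-\tilde t(h_1+h_2)=(t-\tilde t)h_1+(s-\tilde s)h_2 .
$$
This is \eqref{key} for large $z$ and $w$. The complements of the spectra are connected, so the general case follows by analytic continuation.
\end{proof}

Put
$$
f_b(x)=\frac1{b-x}\quad (b\in\C),\qquad f_\infty(x)=x .
$$
Every non-constant linear-fractional function with pole $b$ is an affine function of $f_b$, so it is enough to consider regressions of the functions $f_b$. The orders $1$ and $-1$ correspond to $b=\infty$ and $b=0$. For these two values, the equation in the next lemma is equivalent to equations found in \cite{Sz,SW2}.

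\begin{lemma}\label{one}
Let $b\in(\C\cup\{\infty\})\setminus\spec(\Y)$ and assume that $\varphi(f_b(\Y)|\X)$ is a multiple of $\I$. Put $s_b=\tilde s(b)$ and $t_b=\tilde t(b)$. Then the limit $B=\lim_{w\to b}\tilde t(w)/G_\Y(w)$ is finite and non-zero, and
\begin{equation}\label{global}
s(z)\big(t(z)-t_b\big)+B\,G_\X(z)\big(s(z)-s_b\big)=0,\qquad z\notin\spec(\X).
\end{equation}
In particular
\begin{equation}\label{regY}
T_\X(s)(t-t_b)+B(s-s_b)=0,\qquad (s,t)\in\Gamma .
\end{equation}
Moreover $b=B(1+1/t_b)$, with the convention $1/0=\infty$.
\end{lemma}

\begin{proof}
If $b=\infty$, then $s_b=t_b=0$ and $B=\varphi(\Y)$. The assumption gives $t(z)=-BG_\X(z)$, and \eqref{global} follows.

If $b$ is finite, then $K(z,b)=0$, so \eqref{key} reads
$$
(s-s_b)\,t_b\,G_\X+(t-t_b)\,s\,G_\Y(b)=0 .
$$
If $G_\Y(b)$ were $0$, we would have $t_b=-1$, and $s(z)$ would be constant. Thus $G_\Y(b)\ne0$, and dividing by it we get \eqref{global}.

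Equation \eqref{regY} follows from \eqref{global}, \eqref{T} and Lemma \ref{curve}. It shows that $B\ne0$, since $T_\X(0)\neq0$ and $t$ is not constant on $\Gamma$. For finite $b$, the last claim follows from $t_b=BG_\Y(b)\neq0$ and $1+t_b=bG_\Y(b)$. For $b=\infty$ it holds because $t_b=0$.
\end{proof}

To construct examples we need the fact which Bercovici and Voiculescu \cite{BV} used to disprove the free Cram\'er theorem. We include a proof of the form used below.

\begin{lemma}\label{BVlemma}
There is $\delta_0>0$ with the following property. If $\rho$ is analytic in $\{|g|<2\}$, has real Taylor coefficients and satisfies $|\rho(g)-g|<\delta_0$ there, then $\rho$ is the $r$-transform of a probability measure on $[-3,3]$.
\end{lemma}

\begin{proof}
Let $L(g)=1/g+\rho(g)$. Then
$$
\Im L(g)=\frac{\Im g}{|g|^2}\left(|g|^2\rho[g,\bar g]-1\right).
$$
If $\delta_0$ is small, then by the Cauchy estimates the real function $|g|^2\rho[g,\bar g]$ is $C^1$-close to $|g|^2$ on $\{|g|\le3/2\}$. The part $\Omega$ of this disc where it is less than $1$ is therefore the interior of a smooth Jordan curve close to the unit circle, and $L(\partial\Omega)\subset[-3,3]$. Since $L$ has one simple pole in $\Omega$, the argument principle shows that $L$ takes each value in $\C\setminus[-3,3]$ exactly once in $\Omega$.

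The inverse function $G$ is analytic on $\C\setminus[-3,3]$, and $zG(z)\to1$ as $z\to\infty$. By the displayed formula, $G$ maps the upper half-plane into the lower one and is real on $\R\setminus[-3,3]$. Hence it is the Cauchy transform of a probability measure on $[-3,3]$, whose $r$-transform is $\rho$.
\end{proof}

\section{Main results}

We first prove the characterization and draw its consequences. Then we show that its exceptional case does occur, and we finish with the classical counterexample.

\begin{theorem}\label{main}
Let $(\U,\V)$ be an admissible pair, and let $a,b\in\C\cup\{\infty\}$ with $a\notin\spec(\X)$ and $b\notin\spec(\Y)$. Assume that for some constants $c$ and $d$
\begin{equation}\label{cond}
\varphi\left(f_b(\Y)\,|\,\X\right)=c\,\I,\qquad \varphi\left(f_a(\X)\,|\,\Y\right)=d\,\I .
\end{equation}
Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $(\U,\V)$ is a Lukacs pair;
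\item[(ii)] $a=b$, $c=d$, and $\U$ has the same law as $\I-\U$.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to find a function which is invariant under $\Lambda$.

Let $s_b,t_b,B$ be as in Lemma \ref{one}. We also apply that lemma with $\X$ and $\Y$ exchanged. With $s_a=s(a)$, $t_a=t(a)$ and $A=\lim_{z\to a}s(z)/G_\X(z)\in\C\setminus\{0\}$, it gives $a=A(1+1/s_a)$ and, since $\tilde\Lambda=\Lambda^{-1}$,
\begin{equation}\label{regX}
T_\Y(t)(s-s_a)+A(t-t_a)=0,\qquad (s,t)\in\Gamma .
\end{equation}
(The subscripts $a$ and $b$ label the two conditions, so $s_a$ and $s_b$ may differ even if $a=b$.) Dividing \eqref{global} by $G_\X(z)$ and letting $z\to a$, we get $A(t_a-t_b)+B(s_a-s_b)=0$. We can therefore put
$$
C=Bs_a+At_a=Bs_b+At_b .
$$
Now \eqref{regY} and \eqref{regX} take the form
$$
\big(T_\X(s)-A\big)(t-t_b)=C-Bs-At=\big(T_\Y(t)-B\big)(s-s_a).
$$
For $(s,t)\in\Gamma$ close to $(0,0)$ and different from it, define $\Xi=\Xi(s,t)$ by
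\begin{equation}\label{Xi}
(s-s_a)(t-t_b)\,\Xi=C-Bs-At .
\end{equation}
Then
\begin{equation}\label{TXY}
T_\X(s)=A+(s-s_a)\Xi,\qquad T_\Y(t)=B+(t-t_b)\Xi .
\end{equation}
By \eqref{Theta}, \eqref{regY}, \eqref{regX} and \eqref{TXY},
\begin{align*}
\Theta(s)&=(s-t_b)T_\X(s)+B(s-s_b)=(s-s_a)(s-t_b)\Xi+(A+B)s-C,\\
\Theta(t)&=(t-s_a)T_\Y(t)+A(t-t_a)=(t-s_a)(t-t_b)\Xi+(A+B)t-C .
\end{align*}
Consequently the function
$$
W(x)=\frac{\Theta(x)-(A+B)x+C}{(x-s_a)(x-t_b)},
$$
which is meromorphic near $0$, satisfies
\begin{equation}\label{inv}
W(s)=\Xi(s,t)=W(t),\qquad\mbox{that is,}\qquad W\circ\Lambda=W .
\end{equation}

Suppose first that $W$ equals a constant $\alpha$. By \eqref{TXY}, $T_\X$ is affine with slope $\alpha$. By the definition of $W$, the function $xT_\V(x)-\alpha x^2$ is affine. Hence
\begin{equation}\label{affine}
T_\X(x)=\varphi(\X)+\alpha x,\qquad T_\V(x)=\varphi(\V)+\alpha x .
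\end{equation}
Since $T_\U=T_\X/T_\V$, the variance of $\U$ is $\alpha\varphi(\X)\varphi(\Y)/\varphi(\V)^3$, and so $\alpha>0$. Put $\sigma=\varphi(\X)/\alpha$ and $\theta=\varphi(\Y)/\alpha$. By \eqref{laws}, $\V$ has law $\nu(\sigma+\theta,\alpha)$. As $\V$ is invertible, $\sigma+\theta>1$, and \eqref{laws} shows that $\U$ has law $\beta(\sigma,\theta)$. Thus (i) holds.

Suppose now that $W$ is not constant. Then there is $m$ such that $W$ takes no value more than $m$ times in some neighbourhood of $0$. By \eqref{inv}, for each small $x$ two of the iterates $x,\Lambda(x),\dots,\Lambda^{\circ m}(x)$ coincide. By the identity theorem, $\Lambda^{\circ n}=\id$ for some $n\ge1$. The negative number $\Lambda'(0)=1-1/\varphi(\U)$ is thus a root of unity, so it equals $-1$. If we had $\Lambda^{\circ2}(x)=x+\kappa x^k+\dots$ with $k\geq2$ and $\kappa\ne0$, then $\Lambda^{\circ 2n}(x)=x+n\kappa x^k+\dots$ would not be the identity. Hence $\Lambda=\Lambda^{-1}=\tilde\Lambda$. This means that $S_\U=S_{\I-\U}$, so $\U$ and $\I-\U$ have the same law.

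It also means that near the origin $\Gamma$ contains $(t,s)$ together with $(s,t)$. By \eqref{inv}, $\Xi(t,s)=\Xi(s,t)=W(s)$. We write \eqref{Xi} at both points and subtract, which gives
$$
(s-t)\big((s_a-t_b)W(s)+B-A\big)=0 .
$$
Here $s-t=sS_\U(s)\ne0$, and $W$ is not constant. Therefore $s_a=t_b$ and $A=B$, so
$$
a=A(1+1/s_a)=B(1+1/t_b)=b .
$$
Finally $c=d$, because $\X$ and $\Y$ have the same law. Thus (ii) holds.
\end{proof}

\begin{corollary}\label{orders}
Let $(\U,\V)$ be an admissible pair and let $i,j\in\{-1,1\}$. Assume that $\Y$ is invertible if $i=-1$, that $\X$ is invertible if $j=-1$, and that
$$
\varphi(\Y^i|\X)=c\,\I,\qquad \varphi(\X^j|\Y)=d\,\I .
$$
If $i\ne j$ or $c\ne d$, then there is $\alpha>0$ such that $\V$ has law $\nu(\sigma+\theta,\alpha)$ and $\U$ has law $\beta(\sigma,\theta)$, where
$$
\theta=\begin{cases}c/\alpha,& i=1,\\ 1+1/(\alpha c),& i=-1,\end{cases}\qquad
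\sigma=\begin{cases}d/\alpha,& j=1,\\ 1+1/(\alpha d),& j=-1.\end{cases}
$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $a,b\in\{0,\infty\}$. The parameters are found from $c=\varphi(\Y^i)$ and $d=\varphi(\X^j)$.
\end{proof}

\begin{remark}\label{nonreal}
If $b\in\C\setminus\R$, the first condition in \eqref{cond} alone implies (i). Indeed, taking adjoints, we get the same condition at $b'=\bar b\neq b$. Subtracting the two versions of \eqref{regY} gives
$$
(t_b-t_{b'})T_\X(s)=B(s-s_b)-B'(s-s_{b'}).
$$
If $t_b=t_{b'}$, then $B=B'$ and $b=b'$, which is false. So $T_\X$ is affine. The relation $\Theta(s)=(s-t_b)T_\X(s)+B(s-s_b)$ then gives \eqref{affine}, and we conclude as before.
\end{remark}

When $\V$ is split into more than two parts, regressions of order one leave no exceptional case. We use the multivariate Lukacs property (\cite[Theorem 4.3]{EHH}; see also \cite[Theorem 3.1 and Remark 3.3]{ADNS}): if $\X_1,\dots,\X_n$ are free with laws $\nu(\lambda_i,\alpha)$ and $\sum\lambda_i>1$, then $\V=\sum\X_i$ is free from the family $(\V^{-1/2}\X_i\V^{-1/2})_{i\le n}$.

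\begin{corollary}
Let $n\ge3$, and let $\U_1,\dots,\U_n\in\mathcal A$ be positive and non-scalar, with sum $\I$. Let $\V\in\mathcal A$ be positive, invertible and free from this family. Put $\X_i=\V^{1/2}\U_i\V^{1/2}$ and assume that
$$
\varphi(\X_i\,|\,\X_j,\ j\ne i)=c_i\,\I,\qquad i=1,\dots,n .
$$
Then $\X_1,\dots,\X_n$ are free, with laws $\nu(c_i/\alpha,\alpha)$ for some $\alpha>0$.
\end{corollary}

\begin{proof}
Choose $i$ with $\varphi(\U_i)\ne1/2$. By the tower property, $(\U_i,\V)$ satisfies \eqref{cond} with $a=b=\infty$, and (ii) is excluded. So $\V$ has a law $\nu(\lambda,\alpha)$, with $\lambda=\sum c_j/\alpha>1$. By the multivariate Lukacs property, free variables $\X_j'$ with laws $\nu(c_j/\alpha,\alpha)$ come from a system $(\U_1',\dots,\U_n',\V')$ which satisfies the same freeness and regression assumptions, with $\V'$ distributed as $\V$. It remains to show that $(\U_j)$ and $(\U_j')$ have the same joint moments.

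Suppose this is true in degrees less than $m$. Define an $m$-linear form on $\C^n$ by
$$
\Delta(e_{j_1},\dots,e_{j_m})=\varphi(\U_{j_1}\cdots\U_{j_m})-\varphi(\U'_{j_1}\cdots\U'_{j_m}).
$$
It vanishes if one of its arguments is $e_1+\dots+e_n$. By freeness, $\varphi(\X_{j_1}\cdots\X_{j_m})$ equals $\varphi(\V)^m\varphi(\U_{j_1}\cdots\U_{j_m})$ plus a universal polynomial in the moments of $\V$ and the joint moments of $(\U_j)$ of lower degree. The regression conditions therefore give $\Delta(e_{j_1},\dots,e_{j_m})=0$ whenever $j_2,\dots,j_m\ne j_1$. The vectors $e_1+\dots+e_n$ and $e_j$, $j\ne j_1$, span $\C^n$, so $\Delta=0$.
\end{proof}

We turn to case (ii) of Theorem \ref{main}. Let $\mathcal H$ be the real Banach algebra of bounded analytic functions on $D=\{|k|<4\}$ with real Taylor coefficients, with the supremum norm. Let $\mathcal H_0$ be the subspace of functions vanishing at $0$.

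\begin{theorem}\label{exotic}
Let $f$ be a non-constant real analytic function on an open interval $J\subset(0,\infty)$. There is $\delta>0$ with the following property. For every $\eps\in(0,\delta)$ and every odd $\rho\in\mathcal H$ with $\|\rho-\id\|<\delta$, there is an admissible pair $(\U,\V)$, in a suitable $(\mathcal A,\varphi)$, such that
$$
\U=\tfrac12(\I+\eps\Z)\quad\mbox{with}\quad r_\Z=\rho,
$$
the spectra of $\X$ and $\Y$ lie in $J$, and for some constant $c$
$$
\varphi(f(\Y)|\X)=\varphi(f(\X)|\Y)=c\,\I .
$$
\end{theorem}

\begin{proof}
After rescaling $\V$ and the argument of $f$, we may assume that $1\in J$ and $f'(1)\ne0$. We describe $\V$ by a function $\eta\in\mathcal H_0$ and find $\eta$ by the implicit function theorem. Throughout, $\rho$ is odd and $(\eps,\rho,\eta)$ is close to $(0,\id,0)$. Put
$$
h=\rho+\eta,\qquad e=1+\eps h,\qquad p=\rho+h+\eps\rho h,\qquad \omega(k)=p(k)+\frac{e(k)}k ,
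$$
so that $1+\eps p=(1+\eps\rho)e$.

\emph{Step 1: the variables.} Let $\eps>0$. The function $\gamma(k)=k(1+\eps\rho(k))/e(k)$ is uniformly close to the identity on $D$. By Rouch\'e's theorem it has an analytic inverse on $\{|g|<2\}$, which is also close to the identity. By Lemma \ref{BVlemma} there are free self-adjoint $\Z$ and $\Z'$ of norm at most $3$, with $r_\Z=\rho$ and $r_{\Z'}=h\circ\gamma^{-1}$. Then
$$
\U=\tfrac12(\I+\eps\Z),\qquad \V=2(\I+\eps\Z')
$$
form an admissible pair, and the spectra of $\X$ and $\Y$ lie in $[1-7\eps,1+7\eps]\subset J$. Since $\rho$ is odd, $\U$ and $\I-\U$ have the same law. Hence $(\X,\Y)$ and $(\Y,\X)$ have the same joint moments, and it suffices to make $\varphi(f(\Y)|\X)$ a scalar.

\emph{Step 2: the covariance.} For small $k$ and $x=k(1+\eps\rho(k))/\eps$, the first formula in \eqref{T} gives
$$
T_\U(x)=\tfrac12(1+\eps\rho(k)),\qquad T_\V(x)=2e(k),\qquad T_\X(x)=T_\Y(x)=1+\eps p(k).
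$$
Therefore, by \eqref{T} and Lemma \ref{curve}, at the points $z=1+\eps\omega(k)$ and $w=1+\eps\omega(l)$ we have
\begin{align*}
G_\X&=\frac{k}{\eps e(k)},& s&=\frac k\eps+k\rho(k),& t&=-\frac k\eps+k\rho(k),\\
G_\Y&=\frac{l}{\eps e(l)},& \tilde t&=\frac l\eps+l\rho(l),& \tilde s&=-\frac l\eps+l\rho(l).
\end{align*}
These formulas extend analytically to $0<|k|,|l|\le1/10$, because there $|\omega|>9$, so that $z$ and $w$ stay outside the spectra. Let
$$
q=\frac{k\rho(k)-l\rho(l)}{k^2-l^2}=\frac{\rho[k,l]+\rho[k,-l]}2 .
$$
Then
$$
\eps(s-\tilde s)=(k+l)\big(1+\eps(k-l)q\big),\qquad \eps(t-\tilde t)=-(k+l)\big(1-\eps(k-l)q\big).
$$
We substitute this in \eqref{key}, use $s=(1+\eps p(k))G_\X$ and $\tilde t=(1+\eps p(l))G_\Y$, and cancel $k^2-l^2$. The result is
\begin{equation}\label{MN}
M(k,l)\,K(z,w)=kl\,N(k,l)\,G_\X(z)G_\Y(w),
\end{equation}
where
\begin{align*}
N(k,l)&=p[k,l]-q\,\big(2+\eps p(k)+\eps p(l)\big),\\
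M(k,l)&=kl\,\Big(q\,\big(2+\eps\omega(k)+\eps\omega(l)\big)-\omega[k,l]\Big).
\end{align*}

\emph{Step 3: the equation for $\eta$.} The functions $N$ and $M$ make sense for $\eps\le0$ as well. The function $\omega(k)-1/k$ belongs to $\mathcal H$. By the maximum principle, the maps $\psi\mapsto\psi[\cdot,l]$ are bounded on $H^\infty(D)$, uniformly for $|l|=1/10$. For such $l$, therefore, $N(\cdot,l)$ and $M(\cdot,l)$ are continuous polynomial functions of $(\eps,\rho,\eta)$ with values in $H^\infty(D)$, and they depend continuously on $l$. For $\eps=0$ and $\rho=\id$,
\begin{equation}\label{base}
N(k,l)=\eta[k,l],\qquad M(k,l)=1-kl\,\eta[k,l].
\end{equation}
In particular $M$ is uniformly close to $1$ near $(0,\id,0)$.

The function $F(\eps,y)=(f(1+\eps y)-f(1))/\eps$ is analytic for small $\eps$ and $|y|<12$, with $F(0,y)=f'(1)y$. Hence
$$
\Phi(\eps,\rho,\eta)(k)=-\frac1{2\pi i}\oint_{|l|=1/10}F(\eps,\omega(l))\,\frac{l^2\omega'(l)}{e(l)}\,\frac{N(k,l)}{M(k,l)}\,dl
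$$
defines a $C^1$ map on a neighbourhood of $(0,\id,0)$. By symmetry under complex conjugation, its values lie in $\mathcal H$. By \eqref{base}, $\Phi(0,\id,0)=0$, and the partial derivative in $\eta$ at this point is
$$
\eta\mapsto-\frac{f'(1)}{2\pi i}\oint_{|l|=1/10}\left(\frac1l+2l\right)(2l^2-1)\,\eta[k,l]\,dl=f'(1)\frac{\eta(k)}k .
$$
This is an isomorphism of $\mathcal H_0$ onto $\mathcal H$. So for every $(\eps,\rho)$ close to $(0,\id)$ there is $\eta$ with $\Phi(\eps,\rho,\eta)=0$, and $\eta\to0$ as $(\eps,\rho)\to(0,\id)$.

Take this $\eta$ in Step 1. The curve $w=1+\eps\omega(l)$, $|l|=1/10$, has index $-1$ about every point of $\spec(\Y)$, and lies in a disc where $f$ is analytic. By Cauchy's formula and \eqref{MN},
\begin{align*}
\varphi\left(f(\Y)(z-\X)^{-1}\right)-\varphi(f(\Y))G_\X(z)&=-\frac1{2\pi i}\oint\big(f(w)-f(1)\big)K(z,w)\,dw\\
&=\eps k\,G_\X(z)\,\Phi(\eps,\rho,\eta)(k)=0
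\end{align*}
for all large $z$. Thus $\varphi(f(\Y)|\X)$ is a multiple of $\I$.
\end{proof}

\begin{remark}
The symmetric free binomial laws $\beta(\sigma,\sigma)$ depend on one parameter, while $\rho$ ranges over a ball of an infinite-dimensional space. So Theorem \ref{exotic} gives an infinite-dimensional family of solutions which are not Lukacs pairs. It applies to $f(x)=x^r$ for every real $r\ne0$, and to $f_a$ for every $a\in\R\cup\{\infty\}$. Together with Theorem \ref{main} and Remark \ref{nonreal}, it shows that \eqref{cond} has admissible solutions other than Lukacs pairs, for some constants, if and only if $a=b\in\R\cup\{\infty\}$.

For an explicit example take $f(x)=x$ and $\rho=\id$. Then $\U$ is semicircular on $[\frac12-\eps,\frac12+\eps]$, and $c=1$ in the construction above. Equation \eqref{regY} with $b=\infty$ is equivalent to $cS_\V=1-T_\U$, which gives
$$
S_\V(x)=\frac{3-\sqrt{1+4\eps^2x}}4 .
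$$
\end{remark}

It remains to show that the case $(i,j)=(1,-1)$ of Corollary \ref{orders} fails for independent variables. We start from a symmetric solution for the orders $(1,1)$ and change the measure, a device used for other regression problems in \cite{PW}.

\begin{proposition}
There are independent classical random variables $U\in(0,1)$ and $V>0$ such that $X=UV$ and $Y=V(1-U)$ satisfy
$$
\E(Y|X)=1,\qquad \E(X^{-1}|Y)=1,
$$
and $U$ has density $\frac{12}7u(1+u-u^2)$, which is not a beta density.
\end{proposition}

\begin{proof}
Under a probability $\mathbb P_0$, let $U,\xi_0,\xi_1,\xi_2$ be independent. Let $U$ have density $\frac67(1+u(1-u))$ on $(0,1)$, and let $\xi_0$ be gamma with shape $4$ and scale $1$. Let $\xi_1$ and $\xi_2$ be beta with parameters $(3-\sqrt2,\sqrt2-1)$ and $(3+\sqrt2,4-\sqrt2)$. Put $V=\xi_0\xi_1\xi_2$. For $n\ge0$,
\begin{gather*}
\E_0U^n=\frac67\cdot\frac{n^2+6n+7}{(n+1)(n+2)(n+3)},\qquad
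\E_0U^n(1-U)=\frac67\cdot\frac{n+7}{(n+1)(n+3)(n+4)},\\
\frac{\E_0V^{n+1}}{\E_0V^n}=\frac{(n+4)(n^2+6n+7)}{(n+2)(n+7)} .
\end{gather*}
Hence $\E_0(YX^n)=\E_0X^n$ for all $n\geq0$. Since $X\le\xi_0$, the law of $X$ is determined by its moments, so $\E_0(Y|X)=1$. As $U$ and $1-U$ have the same law, also $\E_0(X|Y)=1$.

Now let $d\mathbb P=UV\,d\mathbb P_0$. This is a probability under which $U$ and $V$ are independent and $U$ has the stated density. The weight $UV$ equals $X$, so
$$
\E(Y|X)=\E_0(Y|X)=1,\qquad \E(X^{-1}|Y)=\frac{1}{\E_0(X|Y)}=1 ,
$$
as required.
\end{proof}

\end{document}
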